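\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\ba{\mathbf{a}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Narrow Layers Determine the Switching Cost\\ of Linear Bellman-Complete MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When new policies are expensive to deploy, a reinforcement learning algorithm should change its policy rarely. For linear Bellman-complete MDPs with feature dimensions $d_1,\dots,d_H$, the known upper and lower bounds on the number of switches between deterministic policies are both proportional to $\sum_h d_h$. The lower bound, however, uses about as many actions as dimensions. We ask what a layer costs when there are only $A$ actions, and show that it costs its \emph{effective width} $w_h=\min\{d_h,Aw_{h-1}\}$, where $w_0=1$. Sublinear regret is achievable if and only if the switching budget is at least $L=1+\sum_h\lfloor(1-1/A)w_h\rfloor$. Moreover, $\Theta(L\log\log K)$ switches are necessary and sufficient for regret $\widetilde O(\mathrm{poly}(\max_h d_h,H)\sqrt K)$ over $K$ episodes. The number $L$ can be arbitrarily smaller than $\sum_h d_h$. The exact threshold also holds under generalized linear function approximation.
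\end{abstract}

\tableofcontents

\section{Introduction}

In medicine, recommendation and robotics, a policy must often be reviewed before it is used, so the number of policy changes matters along with the number of samples. \citet{bai2019provably} formalized this number as the \emph{switching cost}. Such applications typically offer a few actions and many features. The number of features may also vary greatly within an episode: one clinical decision may rest on a short questionnaire and the next on an imaging study.

\citet{qiao2023logarithmic} studied switching cost in a model that allows this variation, namely linear Bellman-complete MDPs with a separate dimension $d_h$ at each layer. They obtained $\sqrt K$ regret with $O(\sum_h d_h\log K)$ switches and proved that sublinear regret requires $\Omega(\sum_h d_h)$. Their hard instance offers $d_h-1$ actions at layer $h$. With few actions, a layer can be much wider than its predecessor only if randomness spreads the agent over many states, and then a single policy observes many directions at once. This raises a question: \emph{must every layer be paid for at its own dimension, and if not, what is its price?}

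\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textit{Result} & \textit{Regret} & \textit{Switching cost}\\
\hline
Algorithm \ref{alg:main} (Theorem \ref{thm:main}) & $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ & $O(L\log\log K)$\\
Algorithm \ref{alg:tree} (Theorems \ref{thm:exact}, \ref{thm:glm}) & $o(K)$ & $\le L$\\
\citet{qiao2023logarithmic} & $\widetilde O(\sum_h d_h\sqrt K)$ & $O(\sum_h d_h\log K)$\\
\hline
Lower bound (Theorem \ref{thm:lower}) & if $\sqrt K\,\mathrm{polylog}(K)$ & $\Omega(L\log\log K)$\\
Lower bound (Theorems \ref{thm:lower}, \ref{thm:glm}) & if $o(K)$ & $\ge L$\\
Lower bound of \citet{qiao2023logarithmic}, $A\ge d-1$ & if $o(K)$ & $\Omega(\sum_h d_h)$\\
\hline
\end{tabular}
\caption{Bounds for deterministic policies at zero inherent Bellman error. Here $d=\max_h d_h$, and $L\le\min\{\sum_h d_h,A^H\}$ is defined in Definition \ref{def:L}.}\label{tab}
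\end{table}

\noindent\textbf{Our contributions.} We answer the question for all $A\ge2$ and $d_1,\dots,d_H\ge2$.
\begin{itemize}
\item We find the smallest switching budget that permits sublinear regret. It is exactly $L=1+\sum_h\lfloor(1-1/A)w_h\rfloor$, where $w_h=\min\{d_h,Aw_{h-1}\}$ (Theorems \ref{thm:exact} and \ref{thm:lower}).
\item We determine the trade-off between budget and regret exponent, up to an absolute constant factor in the budget. For every $q\ge1$, regret $\widetilde O(\mathrm{poly}(d,H,q)K^{1/(2-2^{-q})})$ is achievable with $12qL$ switches (Theorem \ref{thm:main}), and $q(L-1)$ switches allow no better exponent (Theorem \ref{thm:lower}).
\item We extend the exact threshold to generalized linear function approximation (Theorem \ref{thm:glm}).
\end{itemize}

\subsection{Related works}

Table \ref{tab} compares our results with the closest work. For linear MDPs, $O(dH\log K)$ switches suffice \citep{gao2021provably,wang2021provably}, also for recent variance-aware algorithms \citep{zhao2026efficient}. For general function classes, $d$ is replaced by an eluder-type dimension \citep{xiong2023general,zhao2023nearly}. All these bounds grow with the dimension of every layer, even for two actions. In tabular MDPs with $S$ states, \citet{qiao2022sample} established the rate $HSA\log\log K$, and our hard instances adapt their reduction to bandits. The threshold and regret exponents for multi-armed bandits are due to \citet{simchi2019phase}. The doubly exponential schedule goes back to \citet{cesa2013online} and \citet{perchet2016batched}.

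Randomized deployments are a different resource. In linear MDPs satisfying a reachability condition, about $H$ of them suffice for pure exploration \citep{huang2022towards,qiao2023near}. Under linear Bellman completeness, \citet{golowich2024linear} used a bound on the number of actions to save computation, and \citet{fan2026computationally} removed that restriction. We use the bound to save switches.

Algorithm \ref{alg:main} builds on the global optimism of ELEANOR \citep{zanette2020learning}, viewed as optimism over reward perturbations \citep{neu2020unifying}. It borrows three further ideas: probing a policy to decide where to explore \citep{jiang2017contextual}, enumerating action sequences \citep{kearns1999approximate}, and eliminating actions state by state in batches \citep{ruan2021linear}. Lemma \ref{lem:rank} adapts the determinant argument of \citet{devore2013greedy} for weak greedy algorithms. Algorithm \ref{alg:tree} grows subspaces, as \citet{mhammedi2026end} do for deterministic dynamics. The main new steps are Lemmas \ref{lem:stitch}, \ref{lem:transfer} and \ref{lem:count}.

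\section{Problem setup}\label{sec:setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. An unmarked norm is Euclidean for vectors and spectral for matrices, and $\dist(x,U)$ is the Euclidean distance to a subspace $U$. The symbol $\widetilde O$ hides powers of $\log(dHK/\delta)$.

\noindent\textbf{Markov Decision Processes.} An episode has $H$ steps and the action set is $[A]$. The first state is drawn from a fixed unknown distribution. At step $h$, the pair $(s_h,a_h)$ produces a nonnegative reward with mean $r_h(s_h,a_h)$ and a next state drawn from $P_h(\cdot|s_h,a_h)$. The state space is an arbitrary measurable space. The total reward from any pair onward is at most $1$ almost surely. A \emph{policy} is always deterministic and Markov. We write $J(\pi)$ for its expected return, $J^\star$ for the optimal return, and $\gap(\pi)=J^\star-J(\pi)$.

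\noindent\textbf{Regret and switching cost.} A learner, possibly randomized, deploys $\pi_1,\dots,\pi_K$ in $K\ge4$ episodes. Its regret is $\mathrm{Regret}(K)=\sum_k\gap(\pi_k)$, and its switching cost is $|\{k<K:\pi_k\ne\pi_{k+1}\}|$. A \emph{budget} is a bound on the switching cost that holds in every execution. A \emph{run} is a batch of consecutive episodes of one policy, with length fixed at its start.

\subsection{Linear Bellman completeness and effective width}

The learner knows feature maps $\phi_h(s,a)\in\R^{d_h}$. Throughout, $A\ge2$, $d_h\ge2$ for $h\in[H]$, and $d=\max_hd_h$. Put
\[
|\theta|_h=\sup_{s,a}|\phi_h(s,a)^\top\theta|,\qquad V_h(\theta)(s)=\max_a\phi_h(s,a)^\top\theta,\qquad x_h^\pi=\E^\pi\phi_h(s_h,a_h).
\]
At layer $H+1$ the features are zero. We use the normalization of \citet{zanette2020learning}: $\|\phi_h(s,a)\|\le1$ and $\|\theta\|\le\sqrt{d_h}\,|\theta|_h$ for all $\theta$ and $h\le H$.

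\begin{assumption}\label{ass:lbc}
For every $h\in[H]$ and every parameter $\theta$ of layer $h+1$, there is a vector $T_h\theta\in\R^{d_h}$ such that $\phi_h^\top T_h\theta=r_h+P_hV_{h+1}(\theta)$ at all pairs.
\end{assumption}

Zero inherent Bellman error implies this assumption: taking $\theta=0$ shows that rewards are linear, and $V_{h+1}$ is positively homogeneous. The assumption is in force except in Section \ref{sec:glm} and Appendix \ref{app:glm}.

\begin{definition}\label{def:L}
Let $w_0=d_0=1$. The effective widths and the leaf number are
\[
w_h=\min\{d_h,Aw_{h-1}\}=\min_{0\le j\le h}A^{h-j}d_j,\qquad L=1+\sum_{h=1}^H\big\lfloor(1-1/A)w_h\big\rfloor .
\]
\end{definition}

Since $w_h\ge2$ for $h\ge1$, each summand of $L$ is at least $w_h/3$. Hence
\begin{equation}\label{eq:LW}
L\le\textstyle\sum_{h=0}^Hw_h\le3L .
\end{equation}

\section{Main algorithms}

\subsection{Optimism with bundles}

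Add a dummy layer $0$ with one state, feature $\phi_0=1$ and no reward, from which every action leads to the initial distribution.

\noindent\textbf{Anchors and blocks.} Layer $0$ and all layers with $d_h\le Aw_{h-1}$ are \emph{anchors}. The other layers are \emph{wide}. The \emph{block} of anchor $j$ consists of $j$ and the $\ell_j\ge0$ consecutive wide layers that follow it. Thus
\begin{equation}\label{eq:block}
d_jA^{\ell_j}=w_{j+\ell_j}\le d .
\end{equation}

\noindent\textbf{Parameters.} Let $q$ be the number of phases, and let $\iota=c_0\log(dHK/\delta)$ for a large absolute constant $c_0$. Set
\begin{gather*}
\beta=\sqrt{d\iota},\qquad\alpha=9H\beta,\qquad\omega=8dH\alpha^2,\qquad R=K^{1/(2-2^{-q})},\\
\Lambda_p=\omega^{q+1-p},\qquad\nu_p=R^{2-2^{1-p}}/\Lambda_p^2,\qquad n_p=\lceil\nu_p\rceil\qquad(p\in[q+1]).
\end{gather*}

\noindent\textbf{Confidence sets.} Layer $h$ keeps its own set $\mathcal D_h$ of episodes. With $\phi_h^k$ and $r_h^k$ the feature and reward observed in episode $k$, define
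\[
\Sigma_h=I+\sum_{k\in\mathcal D_h}\phi_h^k(\phi_h^k)^\top,\qquad
\widehat T_h\theta=\Sigma_h^{-1}\sum_{k\in\mathcal D_h}\phi_h^k\big(r_h^k+V_{h+1}(\theta)(s_{h+1}^k)\big).
\]
For $\Lambda\ge1$, let $\cC(\Lambda)$ be the compact set of $\theta=(\theta_0,\dots,\theta_H)$ satisfying, with $\theta_{H+1}=0$,
\[
|\theta_h|_h\le3H\Lambda\quad\text{and}\quad\|\theta_h-\widehat T_h\theta_{h+1}\|_{\Sigma_h}\le6H\beta\Lambda\qquad\text{for all }h .
\]
If this set is empty, we replace it by $\{0\}$.

\noindent\textbf{Bundles.} In each phase, some actions are declared \emph{active} at each layer and state. Given a policy $\pi$, an anchor $j$ and a word $\ba\in[A]^{\ell_j}$, define $\pi[\ba]$ as follows. At layer $j+i$, for $i\in[\ell_j]$, it plays $\ba_i$ if that action is active at the current state. In all other cases it follows $\pi$. These $A^{\ell_j}$ policies form the \emph{bundle} of $\pi$ at $j$.

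\begin{algorithm}[ht]
\caption{Optimism with bundles (halts when $K$ episodes have been played)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K,q,\delta$. \textbf{Initialize}: $\mathcal D_h=\emptyset$ for all $h$.
\FOR{phase $p=1,\dots,q$}
\STATE For the whole phase, declare $a$ active at $(h,s)$ if it maximizes $\phi_h(s,\cdot)^\top\theta_h$ for some $\theta$ in the present set $\cC(2\alpha\Lambda_p)$.
\REPEAT
\STATE Maximize $\theta_0$ over $\theta\in\cC(\Lambda_p)$, using the current data. Let $\pi$ be greedy for the maximizer.
\STATE Run $\pi$ for $n_p$ episodes and compute the mean feature $\widehat x_j$ at each anchor $j$.
\STATE Select an anchor $j$ that maximizes $\|\widehat x_j\|_{\Sigma_j^{-1}}$.
\STATE Run each policy in the bundle of $\pi$ at $j$ for $n_p$ episodes.
\STATE Add the bundle's episodes to $\mathcal D_j,\dots,\mathcal D_{j+\ell_j}$, and to no other data set.
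\UNTIL{some anchor $j$ has been selected $2d_j$ times in this phase}
\ENDFOR
\STATE Phase $q+1$: run a greedy policy of any $\theta\in\cC(1)$ for the remaining episodes.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Comparison with determinant doubling.} Take $H=1$, $A=2$, and $d/2$ equally likely initial states with one-hot features. Each first visit to a state doubles $\det\Sigma_1$, so the doubling rule eventually fires at least $d/2$ times, although $L=2$. Algorithm \ref{alg:main} avoids this by never monitoring wide layers. Like ELEANOR, it is not computationally efficient in general.

\subsection{Exploration with exactly \texorpdfstring{$L$}{L} switches}

The second algorithm maintains a subspace $U_h\subseteq\R^{d_h}$ and a set $\cR_h$ of runs for each $h\in[H]$. Let $n=\lceil\sqrt K\rceil$, and define thresholds by $\tau_{H+1}=n^{-1/5}$ and $\tau_{h+1}=\tau_h^{d+1}$. We name a run by its policy $\mu$ and write $\widehat\E_\mu$ for its empirical mean. The \emph{far rule} at layer $h$ plays an action maximizing $\dist(\phi_h(s,a),U_h)$, with $U_h$ as it stands when the run starts. Addition of actions modulo $A$ is written $\oplus$.

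To \emph{absorb} a run $\mu$ at layer $h$, repeat the following while $\widehat\E_\mu\dist(\phi_h,U_h)>\tau_h$. Pick a unit vector $v\perp U_h$ with $\widehat\E_\mu|v^\top\phi_h|>\tau_h/d$, which any orthonormal basis of $U_h^\perp$ contains. Then adjoin to $U_h$ the vector
\begin{equation}\label{eq:y}
y=\widehat\E_\mu[\mathrm{sign}(v^\top\phi_h)\,\phi_h].
\end{equation}
The procedure $\textsc{Explore}(\mu,h)$ runs $\mu$ for $n$ episodes and then examines $t=h,\dots,H$ in order. If $\widehat\E_\mu\dist(\phi_t,U_t)\le\tau_t$, it returns immediately. Otherwise it puts the run in $\cR_t$, absorbs it at layer $t$, and continues.

\begin{algorithm}[ht]
\caption{Tree exploration (calls to \textsc{Explore} after the $L$-th are skipped)}\label{alg:tree}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $U_h=\{0\}$ and $\cR_h=\emptyset$ for $h\in[H]$.
\STATE Let $\mu^0$ use the far rule at all layers. Set $\cR_0=\{\mu^0\}$ and call $\textsc{Explore}(\mu^0,1)$.
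\FOR{stage $h=1,\dots,H$}
\STATE Let $\cF_h$ be a copy of the present $\cR_h$.
\FOR{$\mu\in\cF_h$ and $i\in[A-1]$}
\IF{$\widehat\E_\mu\dist\big(\phi_h(s_h,\mu_h(s_h)\oplus i),U_h\big)>2\tau_h$}
\STATE Let $\mu'$ follow $\mu$ before $h$, play $\mu_h\oplus i$ at $h$, and use the far rule after $h$. Call $\textsc{Explore}(\mu',h)$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Set $\widehat Q_{H+1}=0$. For $h=H,\dots,1$, fit $\widehat Q_h\in\{\phi_h^\top\theta:|\theta|_h\le H-h+1\}$ to the targets $r_h^k+\max_a\widehat Q_{h+1}(s_{h+1}^k,a)$ by least squares on all episodes.
\STATE Run a greedy policy of $\widehat Q$ for the remaining episodes.
\end{algorithmic}
\end{algorithm}

\section{Main results}

\begin{theorem}[Main theorem]\label{thm:main}
For every integer $q\ge1$, Algorithm \ref{alg:main} switches at most $12qL$ times. With probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le\widetilde O\Big((qL)^2d^8H^{10}\,K^{1/(2-2^{-q})}\Big).
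\]
In particular, $q=\lceil\log_2\log_2K\rceil$ gives $O(L\log\log K)$ switches and regret $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$.
\end{theorem}

The dimensions of wide layers affect the regret but not the number of switches. We have not optimized the polynomial factor, and it is much larger than that of \citet{qiao2023logarithmic}. If any sublinear rate is acceptable, the constant $12$ can be removed.

\begin{theorem}[Exact threshold]\label{thm:exact}
Algorithm \ref{alg:tree} switches at most $L$ times and has expected regret at most $CK^{1-c}$, where $c=(d+1)^{-H}/10$ and $C$ depends only on $d,H,A$.
\end{theorem}

\noindent\textbf{Optimality of the switching cost.} Both theorems are matched by MDPs with known deterministic transitions.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $A,d_1,\dots,d_H,K$ and a learner with budget $B$. In each case below, the stated bound holds on some MDP with these parameters and zero inherent Bellman error.
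\begin{enumerate}
\item[(a)] If $B<L$, then $\E\,\mathrm{Regret}(K)\ge\lfloor K/2\rfloor/(4L)$.
\item[(b)] If $q=\lfloor B/(L-1)\rfloor$ and $K\ge(q+1)^2$, then $\E\,\mathrm{Regret}(K)\ge K^{1/(2-2^{-q})}/\big(16L^2(q+1)^3\big)$.
\end{enumerate}
\end{theorem}

The exponent in (b) is at least $1/2+2^{-q-2}$. For fixed $A$ and dimensions, regret $\sqrt K\,\mathrm{polylog}(K)$ therefore requires a budget of at least $(1-o(1))(L-1)\log_2\log K$.

\noindent\textbf{Many actions.} If $A\ge d$, then $L=1+\sum_h(d_h-1)$. This is the exact form of the $\Omega(\sum_hd_h)$ bound of \citet{qiao2023logarithmic}.

\noindent\textbf{Short horizons.} If $d_h\ge A^h$ for all $h$, then $L=A^H$. For three binary decisions, $O(\log\log K)$ switches give $\sqrt K$ regret, with an absolute constant in the switching bound regardless of the number of features.

\noindent\textbf{Recurring narrow layers.} If $A=2$ and every odd layer has dimension $k$, then $L\le1+kH$ for any dimensions of the even layers.

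\section{Proof sketch}

\subsection{Upper bounds}

\noindent\textbf{Algorithm \ref{alg:main}.} We measure the remaining uncertainty by
\begin{equation}\label{eq:rho}
\rho_\Sigma(\Lambda)=\sup_\pi\Big\{\Lambda\sum_{h=0}^H\|x_h^\pi\|_{\Sigma_h^{-1}}-\gap(\pi)\Big\}.
\end{equation}
This quantity is nonnegative and does not increase as data are added.

First, a bundle covers every active continuation through its block. By completeness, the effect of a reward perturbation inside the block is a linear function at the anchor. It follows that an optimistic policy's uncertainty at a wide layer is controlled by its uncertainty at the anchor (Lemma \ref{lem:transfer}).

Second, once an anchor has been selected $2d_j$ times, $\rho$ must be small. Otherwise these selections would produce a nearly triangular $2d_j\times2d_j$ matrix with large diagonal and rank at most $d_j$ (Lemma \ref{lem:progress}).

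Third, bundles must have low regret. A bundle policy may follow a different plausible parameter at every state, so it need not be greedy for any one of them. We show that its gap is still at most $\rho$ at a polynomially larger radius (Lemma \ref{lem:stitch}). The radii must therefore shrink geometrically from phase to phase. Dividing the run lengths by $\Lambda_p^2$ keeps these losses from multiplying.

\noindent\textbf{Algorithm \ref{alg:tree}.} If the far rule finds nothing new at a layer, no other action at the same states would. If it finds something, the run gains a dimension without a switch and causes at most $A-1$ further runs, each of which also gains a dimension. Thus at most a fraction $1-1/A$ of the runs in $\cR_h$ start at stage $h$, and $|\cR_h|\le w_h$.

\subsection{Lower bound}

There is a tree with at most $A$ children per node, $w_h$ edges at depth $h$, and $L$ leaves. With one-hot features on its edges it is Bellman complete. A policy selects one leaf, so the learner faces an $L$-armed bandit.

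\section{Extension to generalized linear function approximation}\label{sec:glm}

The second setting of \citet{qiao2023logarithmic} is due to \citet{wang2019optimism}. There is one feature map $\phi$ into the unit ball of $\R^d$, and a known monotone link $f:[-1,1]\to[-1,1]$ with $0<\kappa_1\le|f'|\le\kappa_2$. Let $\cG=\{f(\phi^\top\theta):\|\theta\|\le1\}$.

\begin{assumption}[Optimistic closure]\label{ass:glm}
We have $r_H\in\cG$. There is $\Gamma>0$ such that $r_h+P_h\max_ag(\cdot,a)\in\cG$ for every $h<H$ and every $g=\min\{1,g_0+\lambda\|\phi\|_M\}$ with $g_0\in\cG$, $0\le\lambda\le\Gamma$ and $0\preceq M\preceq I$.
\end{assumption}

\begin{theorem}\label{thm:glm}
Define $L$ using $w_h=\min\{d,A^h\}$. Under Assumption \ref{ass:glm}, Algorithm \ref{alg:tree} with regression class $\cG$ satisfies the conclusion of Theorem \ref{thm:exact}, with $C$ also depending on $\kappa_1,\kappa_2,\Gamma$. Already for the identity link, every learner with budget less than $L$ has worst-case expected regret $\Omega(K)$.
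\end{theorem}

\section{Conclusion and future work}

With $A$ actions, the switching cost of a linear Bellman-complete MDP is governed by the effective widths $w_h$. Deterministic trees are exactly the hardest instances for sublinear regret. Up to a constant factor in the budget, they are also the hardest for the regret exponent.

Three questions remain. We do not know whether $\widetilde O(L)$ switches are compatible with the optimal dependence of regret on $d$ and $H$. The best exponent for budgets between $L$ and $12L$ is open, and the one in Theorem \ref{thm:exact} is very close to $1$. Finally, our proofs assume exact completeness, and we have not treated positive inherent Bellman error.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Proof of switching cost bound}

In one phase, anchor $j$ is selected at most $2d_j$ times, and each selection uses $1+A^{\ell_j}$ runs. By \eqref{eq:block} and \eqref{eq:LW}, a phase has at most $4\sum_jw_{j+\ell_j}\le12L$ runs. Including the final one, there are at most $N:=12qL+1$ runs and hence at most $12qL$ switches.

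\subsection{Proof of regret bound}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] At all times, $\|\widehat T_h\theta-T_h\theta\|_{\Sigma_h}\le\beta\max\{1,|\theta|_{h+1}\}$ for all $h$ and $\theta$.
\item[(ii)] For any completed run of a policy $\mu$ with length $n$, and any layer $h$, let $\widehat G=\sum_k\phi_h^k(\phi_h^k)^\top$ over that run and $G=n\E^\mu\phi_h\phi_h^\top$. Then $\widehat G\preceq2G+\iota I$ and $G\preceq2\widehat G+\iota I$. The run's mean feature is within $\sqrt{\iota/n}$ of $x_h^\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\theta$ with $|\theta|_{h+1}\le1$. The noise $\eta_k=r_h^k+V_{h+1}(\theta)(s_{h+1}^k)-(\phi_h^k)^\top T_h\theta$ is conditionally centered and bounded by $4$, and
\[
\widehat T_h\theta-T_h\theta=\Sigma_h^{-1}\Big(\sum_{k\in\mathcal D_h}\phi_h^k\eta_k-T_h\theta\Big),\qquad\|T_h\theta\|\le2\sqrt d .
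\]
Whether an episode will enter $\mathcal D_h$ is known before it starts, so Lemma \ref{lem:self} applies. Take a union bound over $h$ and a $(1/K)$-net of $\{|\theta|_{h+1}\le1\}$ of size at most $(3K\sqrt d)^d$. Rounding to the net changes the sum by at most $2$ in norm. For large $c_0$, this bounds the error by $\beta/2$ for all such $\theta$, with probability $1-\delta/2$. For $z\ge1$, homogeneity gives
\[
(\widehat T_h-T_h)(z\theta)=z(\widehat T_h-T_h)(\theta)-(z-1)(\widehat T_h-T_h)(0),
\]
which proves the general case.

(ii) Given the past, the episodes of a run are i.i.d. Let $S=G+\iota I$ and $X_k=S^{-1/2}\phi_h^k(\phi_h^k)^\top S^{-1/2}$. Then $0\preceq X_k\preceq I/\iota$ and $\sum_k\E X_k^2\preceq I/\iota$. By Lemma \ref{lem:bern}, $-S/2\preceq\widehat G-G\preceq S/2$ except with probability $2de^{-3\iota/28}$. This gives both matrix inequalities. The norm of the error of the mean has expectation at most $n^{-1/2}$ and bounded differences $2/n$, so McDiarmid's inequality gives the last claim. A union bound over layers and at most $K$ runs finishes the proof.
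\end{proof}

From now on we work on this event. For $\xi=(\xi_0,\dots,\xi_H)$, let $Q^\xi$ be the optimal action-value function for the rewards $r_h+\phi_h^\top\xi_h$. By completeness,
\[
Q_h^\xi=\phi_h^\top\theta_h^\xi,\qquad\theta_h^\xi=T_h\theta_{h+1}^\xi+\xi_h .
\]
The map $\xi\mapsto\theta^\xi$ is a continuous bijection. Each $Q_h^\xi(s,a)$ is convex in $\xi$, being a supremum of affine functions. Write $\|\xi\|_\Sigma=\max_h\|\xi_h\|_{\Sigma_h}$. Exchanging suprema in \eqref{eq:rho} gives
\begin{equation}\label{eq:dual}
J^\star+\rho_\Sigma(\Lambda)=\max_{\|\xi\|_\Sigma\le\Lambda}\theta_0^\xi .
\end{equation}

\begin{lemma}[Confidence sets]\label{lem:sand}
At all times and for all $\Lambda\ge1$,
\[
\|\xi\|_\Sigma\le\Lambda\ \Longrightarrow\ \theta^\xi\in\cC(\Lambda)\ \Longrightarrow\ \|\xi\|_\Sigma\le\alpha\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\|\xi\|_\Sigma\le\Lambda$. Since $\Sigma_h\succeq I$, we have $|\theta_h^\xi|_h\le1+(H+1)\Lambda\le3H\Lambda$. Lemma \ref{lem:conc}(i) then gives $\|\theta_h^\xi-\widehat T_h\theta_{h+1}^\xi\|_{\Sigma_h}\le\Lambda+3H\beta\Lambda\le6H\beta\Lambda$. Conversely, if $\theta^\xi\in\cC(\Lambda)$, the same lemma gives $\|\xi_h\|_{\Sigma_h}\le6H\beta\Lambda+3H\beta\Lambda=\alpha\Lambda$.
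\end{proof}

The next lemma bounds the gap of a policy that uses different parameters at different states.

\begin{lemma}[Statewise greedy policies]\label{lem:stitch}
Suppose that for every $h$ and $s$, the action $\pi_h(s)$ maximizes $Q_h^\xi(s,\cdot)$ for some $\xi$ with $\|\xi\|_\Sigma\le\Lambda$, where $\xi$ may depend on $(h,s)$. Then $\gap(\pi)\le\rho_\Sigma(4dH\Lambda)$.
\end{lemma}

\begin{proof}
Put $z=4dH$ and $\rho=\rho_\Sigma(z\Lambda)$. Fix $h\in[H]$, a policy $\mu$, and $\zeta$ with $\|\zeta\|_\Sigma\le z\Lambda$. Let $\mu'$ follow $\mu$ through layer $h$ and be greedy for $Q^\zeta$ afterwards. Then
\[
\E^\mu\Big[\sum_{t<h}r_t+Q_h^\zeta\Big]=J(\mu')+\sum_{t\ge h}\zeta_t^\top x_t^{\mu'}\le J^\star+\rho,
\qquad
\E^\mu\Big[\sum_{t<h}r_t+Q_h^0\Big]\ge J(\mu).
\]
Subtracting gives $\E^\mu[Q_h^\zeta-Q_h^0]\le\rho+\gap(\mu)$. By convexity,
\[
Q^\xi-Q^0\le(Q^{z\xi}-Q^0)/z,\qquad Q^0-Q^\xi\le Q^{-\xi}-Q^0\le(Q^{-z\xi}-Q^0)/z .
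\]
Hence every $y$ in the compact set $Y=\{\theta_h^\xi-\theta_h^0:\|\xi\|_\Sigma\le\Lambda\}$ satisfies
\begin{equation}\label{eq:star}
|y^\top x_h^\mu|\le(\rho+\gap(\mu))/z\qquad\text{for every policy }\mu .
\end{equation}

Let $y_1,\dots,y_m\in Y$, with $m\le d$, be a spanner of $Y$ as in Lemma \ref{lem:span}. Let $\pi^\star$ be greedy for $Q^0$, and put
\[
\psi(s)=\phi_h(s,\pi_h(s))-\phi_h(s,\pi_h^\star(s)),\qquad\Delta_h(s)=-\psi(s)^\top\theta_h^0\ge0 .
\]
For each $s$, the hypothesis gives $y\in Y$ with $\psi(s)^\top(\theta_h^0+y)\ge0$. Therefore $\Delta_h(s)\le\sum_i|y_i^\top\psi(s)|$.

Fix $i$. Let $\mu^+$ and $\mu^-$ follow $\pi$ before layer $h$ and $\pi^\star$ after it. At layer $h$, they choose from $\{\pi_h(s),\pi_h^\star(s)\}$ an action that maximizes, respectively minimizes, $y_i^\top\phi_h(s,\cdot)$. The gap of any policy is the expected sum of its nonnegative action gaps under $Q^0$, so $\gap(\mu^\pm)\le\gap(\pi)$. By \eqref{eq:star},
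\[
\E^\pi|y_i^\top\psi(s_h)|=y_i^\top(x_h^{\mu^+}-x_h^{\mu^-})\le2(\rho+\gap(\pi))/z .
\]
Summing over $i$ and $h$ gives $\gap(\pi)=\sum_h\E^\pi\Delta_h(s_h)\le(\rho+\gap(\pi))/2$.
\end{proof}

Call one pass through the repeat loop a \emph{round}. Set $\gamma=\sqrt{8Nd\iota}$ and $\chi=2H\alpha\gamma$.

\begin{lemma}[Anchors control their blocks]\label{lem:transfer}
Let $\Sigma$ denote the matrices at the start of a round of phase $p$. Let $\pi$ be greedy for $Q^\xi$, where $\|\xi\|_\Sigma\le\alpha\Lambda_p$. For every anchor $j$ and every layer $h$ in its block,
\[
\|x_h^\pi\|_{\Sigma_h^{-1}}\le\gamma\|x_j^\pi\|_{\Sigma_j^{-1}} .
\]
\end{lemma}

\begin{proof}
The case $h=j$ is trivial, so let $h>j$. Fix $v$ with $\|v\|_{\Sigma_h}=1$, and obtain $\xi'$ from $\xi$ by adding $v$ to $\xi_h$. Let $\pi'$ be greedy for $Q^{\xi'}$, and put $y=\theta_j^{\xi'}-\theta_j^\xi$. Since $\pi$ and $\pi'$ are optimal for their respective rewards, at every pair $(s_j,a_j)$ we have
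\begin{equation}\label{eq:two}
\E^\pi[v^\top\phi_h\mid s_j,a_j]\le y^\top\phi_j(s_j,a_j)\le\E^{\pi'}[v^\top\phi_h\mid s_j,a_j].
\end{equation}
In particular $v^\top x_h^\pi\le y^\top x_j^\pi$, so it suffices to prove $\|y\|_{\Sigma_j}\le\gamma$. Also $|y|_j\le\|v\|\le1$, so $\|y\|^2\le d$.

Both $\xi$ and $\xi'$ have $\Sigma$-norm at most $2\alpha\Lambda_p$. Earlier matrices are smaller and earlier radii are larger. By Lemma \ref{lem:sand}, all actions of $\pi$ and $\pi'$ are therefore active in each of the phases $1,\dots,p$.

Consider a bundle $\{\mu[\ba]\}$ already run at $j$. Along any trajectory on which $\pi$ plays the word $\ba$ in the block's wide layers, $\mu[\ba]$ would play the same word. Splitting according to this word shows that, for every $F\ge0$,
\[
\E^\pi[F(s_h,a_h)\mid s_j,a_j]\le\sum_\ba\E^{\mu[\ba]}[F(s_h,a_h)\mid s_j,a_j].
\]
The same holds for $\pi'$. With \eqref{eq:two} and Jensen's inequality, we obtain
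\begin{equation}\label{eq:dom}
(y^\top\phi_j(s_j,a_j))^2\le\sum_\ba\E^{\mu[\ba]}[(v^\top\phi_h)^2\mid s_j,a_j].
\end{equation}

The sets $\mathcal D_j$ and $\mathcal D_h$ coincide and consist of complete bundles. Let $G_j$ and $G_h$ be the sums, over their runs, of the matrices $G$ of Lemma \ref{lem:conc}(ii). The $A^{\ell_j}\le d$ runs of a bundle have equal lengths and the same law of $(s_j,a_j)$. Integrating \eqref{eq:dom} and summing over bundles thus gives $y^\top G_jy\le d\,v^\top G_hv$. By Lemma \ref{lem:conc}(ii), $v^\top G_hv\le2+N\iota\le3N\iota$, and
\[
\|y\|_{\Sigma_j}^2\le(1+N\iota)\|y\|^2+2y^\top G_jy\le8Nd\iota .\qedhere
\]
\end{proof}

\begin{lemma}[Progress in a phase]\label{lem:progress}
At the end of a completed phase $p\le q$, we have $\rho_\Sigma(\Lambda_p)\le32\chi^2d^2\Lambda_p\sqrt{\iota/n_p}$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_p$ and $\epsilon=\sqrt{\iota/n_p}$. Consider a round with maximizer $\theta^\xi$, policy $\pi$ and selected anchor $j$. By Lemma \ref{lem:sand} and \eqref{eq:dual}, we have $\|\xi\|_\Sigma\le\alpha\Lambda$ and
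\[
J^\star+\rho_\Sigma(\Lambda)\le\theta_0^\xi=J(\pi)+\sum_{h=0}^H\xi_h^\top x_h^\pi .
\]
By Lemma \ref{lem:conc}(ii), the selected anchor maximizes $\|x_j^\pi\|_{\Sigma_j^{-1}}$ over anchors up to $2\epsilon$. Lemma \ref{lem:transfer} now gives
\begin{equation}\label{eq:diag}
\rho_\Sigma(\Lambda)+\gap(\pi)\le\chi\Lambda\big(\|x_j^\pi\|_{\Sigma_j^{-1}}+2\epsilon\big).
\end{equation}

Now let $j$ be the anchor that ends the phase. Number the rounds that selected it by $t=1,\dots,m$, where $m=2d_j$. Let $S_t$ and $\rho_t$ be the values of $\Sigma_j$ and $\rho_\Sigma(\Lambda)$ at the start of round $t$. Let $x_t$ and $g_t$ be the layer-$j$ mean feature and the gap of that round's policy. The $\rho_t$ are nonincreasing, and it suffices to bound $\rho_m$. We may assume $\rho_m>4\chi\Lambda\epsilon$.

Choose $v_t$ with $\|v_t\|_{S_t}=1$ and $v_t^\top x_t=\|x_t\|_{S_t^{-1}}$, and define
\[
Z_{ts}=\frac{\Lambda}{\rho_t}\,v_t^\top x_s\,\frac{\rho_s}{\rho_s+g_s}\qquad(t,s\in[m]).
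\]
This matrix has rank at most $d_j$, and its entries satisfy three bounds.
\begin{itemize}
\item By \eqref{eq:diag} and the assumption on $\rho_m$, we have $Z_{tt}\ge1/(2\chi)$.
\item By \eqref{eq:rho}, $\Lambda|v_t^\top x_s|\le\rho_t+g_s$. For $s\ge t$, this gives $|Z_{ts}|\le(1+g_s/\rho_t)/(1+g_s/\rho_s)\le1$.
\item For $s<t$, the matrix $S_t$ includes a run of length $n_p$ with expected layer-$j$ feature $x_s$. Jensen's inequality and Lemma \ref{lem:conc}(ii) give $n_p(v_t^\top x_s)^2\le2+\iota\le4\iota$. Hence $|Z_{ts}|\le2\Lambda\epsilon/\rho_m$.
\end{itemize}
Lemma \ref{lem:rank} yields $2\Lambda\epsilon/\rho_m\ge(2\chi m)^{-2}$, that is, $\rho_m\le32\chi^2d_j^2\Lambda\epsilon$.
\end{proof}

\begin{proof}[Proof of regret bound]
Let $C=32\chi^2d^2\sqrt\iota$, and let $\Sigma$ denote the matrices at the end of phase $p\le q$. By Lemma \ref{lem:sand}, every action of every policy run in phase $p+1$ is greedy for some $Q^\xi$ with $\|\xi\|_\Sigma\le2\alpha^2\Lambda_{p+1}$. By Lemmas \ref{lem:stitch} and \ref{lem:progress}, each such policy has gap at most
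\[
\rho_\Sigma(8dH\alpha^2\Lambda_{p+1})=\rho_\Sigma(\Lambda_p)\le C\Lambda_p/\sqrt{\nu_p}.
\]
A run of phase $p+1$ has at most $1+\nu_{p+1}$ episodes. This includes the final run, because $\nu_{q+1}=K$. Since gaps are also at most $1$, the run's regret is at most
\[
1+C\,\frac{\nu_{p+1}\Lambda_p}{\sqrt{\nu_p}}=1+CR\,\frac{\Lambda_p^2}{\Lambda_{p+1}^2}=1+C\omega^2R .
\]
A run of phase $1$ has regret at most $n_1\le1+R$. Therefore
\[
\mathrm{Regret}(K)\le N(1+C\omega^2R)=O(N^2d^8H^{10}\iota^{9/2}R).
\]
Finally, $L\le dH$, and $q=\lceil\log_2\log_2K\rceil$ gives $R\le K^{1/2+2^{-q}}\le2\sqrt K$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Algorithm \ref{alg:tree} makes at most $L$ exploration runs and one final run, so it switches at most $L$ times. To bound its regret, we analyze the version that never skips a call, and show that with high probability the two versions agree. In this section, constants may depend on $d,H,A$, and we may assume that $K$ exceeds such a constant.

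Each member of $\cR_h$ raises $\dim U_h$, so there are never more than $1+AdH$ exploration runs. Put $\epsilon=n^{-2/5}$, so that $\sqrt\epsilon=\tau_{H+1}$ and $2\epsilon\le\tau_h$ for all $h$. For a run $\mu$ and a layer $h$, consider these functions of a trajectory:
\begin{itemize}
\item $\dist(\phi_h(s_h,\mu_h(s_h)\oplus i),U)$ and $\max_a\dist(\phi_h(s_h,a),U)$, for all $i$ and all subspaces $U$;
\item $|b^\top\phi_h|$, for $\|b\|\le1$;
\item the squared regression loss, for all candidates $(\widehat Q_h,\widehat Q_{h+1})$.
\end{itemize}
They are bounded and Lipschitz in a bounded finite-dimensional parameter, where $U$ is represented by its orthogonal projection. Given the past, the episodes of a run are i.i.d. By Hoeffding's inequality and a net, with probability $1-O(1/n)$ all their empirical means in all runs are within $\epsilon$ of their expectations. We work on this event. Unless stated otherwise, $U_h$ and $\cR_h$ denote final values.

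\begin{lemma}[Counting runs]\label{lem:count}
There are at most $L$ exploration runs.
\end{lemma}

\begin{proof}
Let $m_h$ be the number of runs started in stage $h$. In such a run, the empirical distance to the then current $U_h$ exceeds $2\tau_h-2\epsilon\ge\tau_h$, so the run joins $\cR_h$. Later stages do not change $\cR_h$. Hence
\[
|\cR_h|=|\cF_h|+m_h\le d_h,\qquad m_h\le(A-1)|\cF_h| .
\]
Because \textsc{Explore} returns at the first layer where it finds nothing new, $\cF_h\subseteq\cR_{h-1}$. Thus $|\cR_h|\le\min\{d_h,A|\cR_{h-1}|\}$, and $|\cR_h|\le w_h$ by induction. It follows that $m_h\le(1-1/A)|\cR_h|\le(1-1/A)w_h$. As $m_h$ is an integer, $1+\sum_hm_h\le L$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
Let $D_h(s)=\max_a\dist(\phi_h(s,a),U_h)$, and let $\Pi_h$ be the orthogonal projection onto $U_h$. For every $h\in[H]$:
\begin{enumerate}
\item[(i)] $\E^\mu D_h(s_h)=O(\tau_h)$ for every $\mu\in\cR_{h-1}$.
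\item[(ii)] If $\|b\|=O(1)$ and $\E^\mu|b^\top\phi_h|=O(\tau_{h+1})$ for every $\mu\in\cR_h$, then $\|\Pi_hb\|=O(\tau_h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A run $\mu\in\cR_{h-1}$ used the far rule at layer $h$ and was tested there. If $\mu\notin\cF_h$, the test gives $\widehat\E_\mu D_h\le\tau_h$, since $U_h$ only grows.

If $\mu\in\cF_h$, consider the $A$ rules $\mu_h\oplus i$, for $0\le i<A$. Each either had empirical distance at most $2\tau_h$ on the states of $\mu$, or was run with the same law of $s_h$ and absorbed. Each therefore has expected distance at most $3\tau_h$ from $U_h$. These rules exhaust the actions at every state, so $\E^\mu D_h\le3A\tau_h$.

(ii) We may assume $U_h\ne\{0\}$. Let the columns of $Y$ be the vectors \eqref{eq:y} adjoined to $U_h$. Each has norm at most $1$ and distance more than $\tau_h/d$ from the span of its predecessors. The singular values of $Y$ are thus at most $\sqrt d$ and have product at least $(\tau_h/d)^d$, so the smallest is $\Omega(\tau_h^d)$. Each column $y$ satisfies $|b^\top y|\le\widehat\E_\mu|b^\top\phi_h|=O(\tau_{h+1})$ for some $\mu\in\cR_h$. Hence
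\[
\|\Pi_hb\|=O(\tau_h^{-d}\|Y^\top b\|)=O(\tau_h^{-d}\tau_{h+1})=O(\tau_h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of regret bound]
Let $\delta_h=\sup_\pi\dist(x_h^\pi,U_h)$. All policies share the law of $s_1$, so Lemma \ref{lem:cover}(i) gives $\delta_1=O(\tau_1)$.

For $h<H$, take a unit vector $v\perp U_{h+1}$ and set $b=T_hv-T_h0$. Then $b^\top\phi_h=P_hV_{h+1}(v)$ and $\|b\|\le\sqrt d$. Since $|V_{h+1}(v)|\le D_{h+1}$, part (i) of Lemma \ref{lem:cover} at layer $h+1$ verifies the hypothesis of part (ii) at layer $h$. For every $\pi$, therefore,
\[
v^\top x_{h+1}^\pi\le b^\top x_h^\pi\le\|\Pi_hb\|+\|b\|\delta_h=O(\tau_h+\delta_h).
\]
By induction, $\delta_h=O(\tau_1)$ for all $h$.

Let $e_h=\widehat Q_h-r_h-P_h\max_a\widehat Q_{h+1}(\cdot,a)$. The backup of $\widehat Q_{h+1}$ lies in the regression class of layer $h$. Comparing its empirical loss with that of $\widehat Q_h$ gives $\sum_\mu\E^\mu e_h^2\le2L\epsilon$, where the sum is over exploration runs. Thus
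\begin{equation}\label{eq:fit}
\E^\mu|e_h|=O(\tau_{H+1})\qquad\text{for every exploration run }\mu .
\end{equation}
Now $e_h=b^\top\phi_h$ for some $b$ with $\|b\|=O(1)$. Lemma \ref{lem:cover}(ii) gives $|\E^\pi e_h|\le\|\Pi_hb\|+\|b\|\delta_h=O(\tau_1)$ for every $\pi$. The final policy is optimal for the rewards $r_h+e_h$, so its gap is at most $2\sum_h\sup_\pi|\E^\pi e_h|=O(\tau_1)$.

By Lemma \ref{lem:count}, no call is skipped on our event. The expected regret is therefore $O(n+K\tau_1+K/n)=O(K^{1-c})$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\noindent\textbf{The instances.} The states are $u_1,\dots,u_d$ and an absorbing state $\bot$ with zero features and zero rewards. Episodes start at $u_1$. At layer $h$, the pair $(u_i,a)$ has \emph{index} $k=\min\{(i-1)A+a,\,d_h\}$, and its feature is the $k$-th standard basis vector. If $h<H$ and $k\le\lceil w_{h+1}/A\rceil$, the pair leads to $u_k$ with no reward. Otherwise $(h,k)$ is a \emph{leaf}: the pair leads to $\bot$ and pays a Bernoulli reward whose mean depends only on $(h,k)$.

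The normalization of Section \ref{sec:setup} holds. The backup of a linear function depends only on the index and vanishes at $\bot$, so it is linear. It is bounded by $1$ whenever the function is. The inherent Bellman error is therefore zero.

We have $\lceil w_1/A\rceil=1$ and $\lceil w_{h+1}/A\rceil\le w_h$. Also $\min\{d_h,A\lceil w_h/A\rceil\}=w_h$, because $w_h$ either equals $d_h$ or is a multiple of $A$. By induction, exactly the indices $1,\dots,w_h$ are reachable at layer $h$. The number of reachable leaves is
\[
\sum_{h=1}^Hw_h-\sum_{h=2}^H\lceil w_h/A\rceil=L .
\]
Each policy reaches one fixed leaf. A learner with budget $B$ is thus a learner for an $L$-armed Bernoulli bandit that changes arms at most $B$ times. The remaining arguments are standard \citep{simchi2019phase}, and we include them for completeness. Let $\mathbb P_0$ be the law when all means equal $1/2$.

\begin{proof}[Proof of (a)]
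Let $E_i$ be the event that arm $i$ is not pulled in the first $\lfloor K/2\rfloor$ episodes. Let $E_i'$ be the event that its first pull occurs in these episodes, after every other arm has been pulled. These $2L$ events cover all outcomes, so one has $\mathbb P_0$-probability at least $1/(2L)$. The probabilities of $E_i$ and $E_i'$ do not depend on the mean of arm $i$.

If the event is $E_i$, change that mean to $1$. If it is $E_i'$, change it to $0$; on $E_i'$ the budget is exhausted, so the learner stays on arm $i$ to the end. In both cases the regret on the event is at least $\lfloor K/2\rfloor/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $R=K^{1/(2-2^{-q})}\ge q+1$. Starting from episode $1$, take consecutive intervals of lengths
\[
l_j=\big\lfloor R^{2-2^{1-j}}/(q+1)\big\rfloor\ge R^{2-2^{1-j}}/(2q+2),\qquad j\in[q+1].
\]
Their total length is at most $K$. Since $B<(q+1)(L-1)$, some interval misses some arm. Hence there are $i$ and $j$ for which the event $E$ that interval $j$ misses arm $i$ has $\mathbb P_0(E)\ge p:=1/(L(q+1))$.

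At most $m=R^{2-2^{2-j}}$ episodes precede interval $j$. If the successive rewards of each arm are drawn in advance, then $E$ depends on arm $i$ only through its first $\lfloor m\rfloor$ rewards. Raise the mean of this arm by $\Delta=p/(4\sqrt m)$. The relative entropy per reward is at most $4\Delta^2$. By Pinsker's inequality, $E$ still has probability at least $p-\Delta\sqrt{2m}\ge p/2$. The expected regret is at least $p\Delta l_j/2\ge R/(16L^2(q+1)^3)$.
\end{proof}

\section{Proof for Section \ref{sec:glm}}\label{app:glm}

\subsection{Proof of upper bound}

The concentration event of Appendix \ref{app:exact} and Lemmas \ref{lem:count} and \ref{lem:cover} do not use completeness, so they remain valid. Write $\phi_h=\phi(s_h,a_h)$, and now define $\delta_h=\sup_\pi\E^\pi\dist(\phi_h,U_h)$. As before, $\delta_1=O(\tau_1)$.

Any difference $e$ of two members of $\cG$ satisfies $\kappa_1|b^\top\phi|\le|e|\le\kappa_2|b^\top\phi|$ for some $b$ with $\|b\|\le2$. Since $\E^\pi|b^\top\phi_h|\le\|\Pi_hb\|+2\delta_h$, Lemma \ref{lem:cover}(ii) gives
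\begin{equation}\label{eq:glm}
\E^\mu|e(s_h,a_h)|=O(\tau_{h+1})\ \text{ for all }\mu\in\cR_h\quad\Longrightarrow\quad\sup_\pi\E^\pi|e(s_h,a_h)|=O(\tau_h+\delta_h).
\end{equation}

Let $\lambda=\min\{\Gamma,\kappa_1\}$. Because $f(0)\le1-\kappa_1$, the functions $f(0)$ and $f(0)+\lambda\dist(\phi,U_{h+1})$ are both of the form allowed in Assumption \ref{ass:glm}, with no truncation. Their backups differ by $e=\lambda P_hD_{h+1}$. Lemma \ref{lem:cover}(i) and \eqref{eq:glm} yield $\delta_{h+1}=O(\tau_h+\delta_h)$, so all $\delta_h$ are $O(\tau_1)$.

The backup of $\widehat Q_{h+1}$ lies in $\cG$, so \eqref{eq:fit} holds. Applying \eqref{eq:glm} to $e_h$ gives $\sup_\pi\E^\pi|e_h|=O(\tau_1)$. The regret bound follows as in Appendix \ref{app:exact}. \qed

\subsection{Proof of lower bound}

Take the instances of Appendix \ref{app:lower} with all $d_h=d$, so that the features do not depend on $h$. Let $\sigma=d^{-1/2}$. Make each non-leaf transition succeed with probability $\sigma$ and lead to $\bot$ otherwise. Multiply the rewards at layer $h$ by $\sigma^{H-h+1}$.

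For the identity link, every $g$ in Assumption \ref{ass:glm} has $|g|\le1$ and vanishes at $\bot$. Its backup is linear with coefficients of absolute value at most $\sigma$, and so is $r_H$. These functions belong to $\cG$, so the assumption holds.

A policy still aims at one leaf, and its value is $\sigma^H$ times the Bernoulli mean of that leaf. Its episode can be simulated from one pull of the corresponding arm. The proof of Theorem \ref{thm:lower}(a) gives expected regret at least $\sigma^H\lfloor K/2\rfloor/(4L)$. \qed

\section{Assisting technical lemmas}

\begin{lemma}[Theorem 1 of \citet{abbasi2011improved}]\label{lem:self}
Let $x_k\in\R^d$ be predictable, and let $\eta_k$ be adapted and conditionally $\sigma$-subgaussian. Put $\Sigma_t=I+\sum_{k\le t}x_kx_k^\top$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{k\le t}x_k\eta_k\Big\|_{\Sigma_t^{-1}}^2\le2\sigma^2\log\big(\sqrt{\det\Sigma_t}/\delta\big).
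\]
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality, \citet{tropp2012user}]\label{lem:bern}
Let $X_k$ be independent centered symmetric $d\times d$ matrices with $\|X_k\|\le r$ and $\|\sum_k\E X_k^2\|\le\sigma^2$. Then for all $t>0$,
\[
\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\sigma^2+2rt/3}\Big).
\]
\end{lemma}

\begin{lemma}[Barycentric spanners, \citet{awerbuch2008online}]\label{lem:span}
Every compact set $Y\subset\R^d$ contains points $y_1,\dots,y_m$, with $m\le d$, such that each point of $Y$ is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}

\begin{lemma}[Nearly triangular matrices]\label{lem:rank}
Let $m$ be even, and let $Z\in\R^{m\times m}$ have rank at most $m/2$. Suppose that $Z_{tt}\ge z>0$ for all $t$, that $|Z_{ts}|\le1$ for $s\ge t$, and that $|Z_{ts}|\le\eta$ for $s<t$. Then $\eta\ge(z/m)^2$.
\end{lemma}

\begin{proof}
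Let $U$ be the upper triangular part of $Z$, including the diagonal. Then $\|U\|\le m$ and $\|U-Z\|\le m\eta$. Since $Z$ has rank at most $m/2$, the smallest $m/2$ singular values of $U$ are at most $m\eta$. Therefore $z^m\le\det U\le m^{m/2}(m\eta)^{m/2}$.
\end{proof}

\end{document}
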